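# HOW MANY FULL ROUNDS CAN COMPRESSED ROUNDS REPLACE? A TIGHT ANSWER FOR HIGH-DIMENSIONAL STRONGLY CONVEX FEDERATED LEARNING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subspace methods for federated learning mix occasional full rounds with many compressed ones. We determine how many full rounds are unavoidable. Consider $N\ge2$ clients with smooth, strongly convex losses of condition number $\kappa\ge2$ on $\mathbb R^D$, and a target relative error $\varepsilon\le10^{-6}$. Allow $mD$ bits of compressed uplink traffic per full round, where $1\le m\le N$. Suppose that $D$ exceeds a fixed polynomial in $N$, $\kappa$ and $1/\varepsilon$, and that full-round messages have at most $D^{1+c_0}$ bits for a small absolute constant $c_0>0$. Then the worst-case optimal number of full rounds is

$$\Theta\left(1+\frac{\ln(1/\varepsilon)}{\ln\big(1+\sqrt{m/\kappa}\big)}\right).$$

The lower bound holds for all randomized protocols within these budgets, with no span, linearity or oracle restriction.

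Federated Learning in Streaming Subspace (FLSS; Anonymous) projects client updates onto a subspace learned from earlier global updates. Refreshing that subspace requires information from outside it. This raises the question of how far cheap rounds can replace expensive ones when the subspace, the encoding and the local training are all chosen optimally.

The formula above answers the question in the stated regime. For $m\le\kappa$, the optimal number of full rounds times the compressed traffic is of order $D\kappa\ln^2(1/\varepsilon)$. For $m\ge2\kappa$, further traffic helps only logarithmically. The paper is organized as follows:

- Section A: Earlier work and the origin of the tools.
- Section B: The communication model and the assumptions.
- Section C: The lower bound, its corollaries and their proofs.
- Section D: A matching protocol and its hyperparameters.
- Section E: Consequences for subspace methods.

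## A RELATED WORK

### A.1 FEDERATED LEARNING

**Lower bounds for restricted algorithms.** Arjevani & Shamir (2015) prove a round bound of order $\sqrt\kappa\ln(1/\varepsilon)$ under a structural assumption on the iterates. Woodworth & Srebro (2016) count gradient and proximal queries for finite sums. He et al. (2023) treat linear-spanning algorithms with unbiased compressors, and Wang (2026) treats capped participation under a span restriction. Dereziński et al. (2026) and Shamir (2026) allow general randomized algorithms that access the data through matrix-vector products. These models exclude a client that encodes arbitrary features of its loss.

**Lower bounds in bits.** Tsitsiklis & Luo (1987) introduced the unrestricted problem. Alistarh & Korhonen (2021) prove bounds for many machines and leave the dependence on $\kappa$ open. Ghadiri et al. (2024) study regression and linear programming. Bounds on total traffic do not settle our question, because one of our full rounds may carry more bits than an entire run of accelerated gradient descent.

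**Methods with occasional full rounds.** This pattern goes back to SVRG (Johnson & Zhang, 2013) and its accelerated and distributed forms (Allen-Zhu, 2017; Lee et al., 2017). Our upper bound combines the iteration of Zhou et al. (2018) with a quantizer of the type in Alistarh et al. (2017). The new contribution is the lower bound.

**Tools.** The hard instance is a continuous relative of pointer chasing (Nisan & Wigderson, 1993), built on the classical recurrence for non-backtracking walks. Lemma C.2.2 is a version of the pinning argument of Montanari (2008) and Raghavendra & Tan (2012). Girish et al. (2023) use a related cleaning step for protocols with Gaussian inputs.

### A.2 TRAINING IN TINY SUBSPACE

Gur-Ari et al. (2018) and Li et al. (2022) observe that training trajectories are nearly low-dimensional. LBGM (Azam et al., 2022) exploits this with one recycled direction per client. FLSS uses a subspace shared by all clients, and its analysis assumes that this subspace contains the expected global update. We make no such assumption.

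## B SETTING

Client $k$ holds $F_k:\mathbb R^D\to\mathbb R$. The objective $F=\frac1N\sum_kF_k$ has minimizer $w^*$ and minimum $F^*$. We write $|\cdot|$ for the Euclidean norm.

**Assumption B.1.** We have $N\ge2$ and $\kappa\ge2$. Each $F_k$ is $1$-strongly convex with $\kappa$-Lipschitz gradient. Moreover, $|\nabla F(0)|=1$ and $|\nabla F_k(0)|\le\kappa$.

In a *protocol*, clients write bits on a public transcript. Earlier bits and public randomness determine who speaks. Each bit is an arbitrary measurable function of the speaker's loss, the transcript and random seeds. Downlink and local computation are therefore free. The server outputs a function $\hat w$ of the transcript and the public randomness. The protocol is *$\varepsilon$-accurate* if every admissible input satisfies

$$\mathbb E[F(\hat w)-F^*]\le\varepsilon\,(F(0)-F^*).$$

A protocol has $K\ge1$ *cycles*. Each has two parts, either of which may be empty.

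1. In the *full round*, all clients send messages simultaneously.
2. In the *compressed phase*, clients interact for any number of rounds.

All budgets apply to every execution.

**Assumption B.2.** We have $\varepsilon\le10^{-6}$, $D\ge D_0$ and $\max\{N,\kappa,1/\varepsilon\}\le D^{c_0}$. Each client's full-round message has at most $D^{1+c_0}$ bits. Here $c_0>0$ is a sufficiently small absolute constant, and $D_0$ is a sufficiently large one.

For an integer $1\le m\le N$, let $K^*(m)$ be the least $K$ for which some $\varepsilon$-accurate protocol has $K$ cycles and at most $KmD$ bits in all its compressed phases together.

We also use a more generous measure of traffic. If participant $k$ sends $b_k$ bits in a compressed phase, the *load* of that phase is $\sum_k\min\{1,b_k/D\}$. Throughout, $\delta=10^{-6}$.

## C THE OPTIMAL NUMBER OF FULL ROUNDS

### C.1 NOTATION

**Standard facts.** A Haar projection is the orthogonal projection onto a uniformly random subspace of given dimension.

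(H1) Reveal $Px$ for finitely many adaptively chosen vectors $x$, where $P$ is a Haar projection. Let $V$ be the span of the queries and answers. Then $V$ is invariant and $P|_V$ is known. Conditionally, $P|_{V^\perp}$ is a Haar projection of the remaining rank. For a new unit query $x\perp V$, the direction of $Px-\langle x,Px\rangle x$ is uniform in $(V+\mathbb Rx)^\perp$ and independent of $\langle x,Px\rangle$. These statements follow from invariance under rotations fixing the revealed vectors.

(H2) If $P$ is a Haar projection on $\mathbb R^d$ and $\phi$ is $1$-Lipschitz in Frobenius norm, then $\Pr(\phi(P)\ge\mathbb E\phi(P)+t)\le e^{-cdt^2}$ (Meckes, 2019, Theorem 5.17). If $\xi$ is uniform on the unit sphere of $\mathbb R^d$ and $|u|\le1$, then $\Pr(\langle u,\xi\rangle\ge t)\le e^{-dt^2/2}$ (Ball, 1997, Lemma 2.2).

**The hard instance.** Fix $2\le n\le N$ and a unit vector $e$. Let $P_1,\dots,P_n$ be independent Haar projections of rank $pD=\lceil D/\min\{n,\kappa\}\rceil$. Form $n$ groups of $\lfloor N/n\rfloor$ clients, called *parties*. Every member of party $k$ receives the loss

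$$\tfrac12|w|^2+\tfrac{\kappa-1}{2}|P_kw|^2-\langle e,w\rangle .$$

The remaining clients receive the publicly known loss $\frac12|w|^2-\langle e,w\rangle$. Assumption B.1 holds, and

$$w^*=H^{-1}e,\qquad H=I+\frac{\kappa'}n\sum_{k=1}^nP_k,\qquad\text{for some fixed }\kappa'\in[\kappa/4,\kappa].$$

Put $\chi=\sqrt{(n-1)p(1-p)}$, $X_k=(P_k-pI)/\chi$ and $\beta=(1-2p)/\chi$. Since $1/n\le p\le2/3$, we have $1/\chi\le3$, and

$$X_k^2=\beta X_k+\frac I{n-1},\qquad\|X_k\|_{\rm op}\le3,\qquad|\beta|\le3. \tag{1}$$

In (H1), if $\dim V\le D/2$, the conditional mean of $X_k|_{V^\perp}$ has norm at most $6\dim V/D$.

**The chain.** Set $y_{k,0}=v_0=e$. For $j\ge0$, let

$$V_{k,j}=\operatorname{span}\{y_{k,i},\,P_ky_{k,i}:i<j\},$$

and let $\mathcal Z_j$ be the $\sigma$-field generated by all answers $P_ky_{k,i}$ with $k\le n$ and $i<j$. The *share* $h_{k,j+1}$ is the component of $P_ky_{k,j}$ orthogonal to $V_{k,j}+\mathbb Ry_{k,j}$, rescaled to length $(n-1)^{-1/2}$. Set

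$$v_{j+1}=\sum_lh_{l,j+1},\qquad y_{k,j+1}=\sum_{l\ne k}h_{l,j+1}.$$

**Negligible quantities.** The lemmas concern a deterministic protocol among the $n$ parties, with $S$ cycles and at most $\Lambda D$ bits in total. Here $\Lambda\ge\max\{n,\kappa,S\}$, and only levels $j\le\Lambda$ are used.

A quantity is *negligible* if it is at most $C\Lambda^CD^{-c}$ for absolute constants $C,c>0$. We take $D$ larger than a sufficiently high fixed power of $\Lambda$. Write $\|U\|=(\mathbb E|U|^2)^{1/2}$, and write $U\approx U'$ if $\mathbb E|U-U'|$ is negligible. All variables compared in this way are bounded by a fixed polynomial in $\Lambda$, so $\|U-U'\|$ is then negligible too.

### C.2 KEY LEMMAS

**Lemma C.2.1.** *Given $\mathcal Z_j$, the projections $P_k$ are independent. The share $h_{k,j+1}$ is then a centered function of $P_k$, with covariance at most $\frac{2}{(n-1)D}I$. Moreover, $X_ky_{k,j}\approx h_{k,j+1}$.*

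Proof. See Section C.6.

For the analysis only, we append extra bits to the transcript. The protocol ignores them.

**Lemma C.2.2.** *Fix $j\ge1$. After each cycle, each party can announce at most $\sqrt D$ "level-$j$ probe bits", computed from its input, $\mathcal Z_{j-1}$ and earlier bits, with the following effect. Let $\mathcal F^j_s$ be generated by $\mathcal Z_{j-1}$, the first $s$ cycles and their level-$j$ probes. Then, for all $l$ and $s\ge0$,*

$$\mathbb E\big\|\operatorname{Cov}(h_{l,j}\mid\mathcal F^j_s)\big\|_{\rm op}\le2D^{-1/4}.$$

Proof. See Section C.7.

We measure what is known about level $j$ after $s$ cycles by

$$a_j(s)=\sum_l\big\|\mathbb E[h_{l,j}\mid\mathcal F^j_s]\big\|^2 .$$

Thus $a_j(0)=0$ and $a_j(s)\le2$.

Given $\mathcal Z_{j-1}$, the inputs that produce a given transcript form a product set. This *rectangle property* makes the parties independent given $\mathcal F^j_s$. For $l\ne l'$, the conditional means of $h_{l,j}$ and $h_{l',j}$ therefore have expected inner product $\mathbb E\langle h_{l,j},h_{l',j}\rangle=0$. By the tower property, this also holds when the two means are taken at different times. In particular,

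$$\big\|\mathbb E[v_j\mid\mathcal F^j_s]\big\|^2=a_j(s),\qquad\sum_k\big\|\mathbb E[y_{k,j}\mid\mathcal F^j_s]\big\|^2=(n-1)a_j(s). \tag{2}$$

**Lemma C.2.3.** *If every compressed phase has load at most $\delta n$, there is a negligible $\zeta$ such that, for $j\ge1$ and $0\le s<S$,*

$$a_{j+1}(s+1)\le\tfrac34a_j(s)+\tfrac14a_j(s+1)+\zeta. \tag{3}$$

Proof. See Section C.8.

This is the central estimate. Its two coefficients sum to exactly one, so errors add up along the chain without being amplified. That is why polynomial dimension suffices.

**Lemma C.2.4.** *There are deterministic $q\in(0,1)$ and $x_0\in(0,1]$ with*

$$1-q\ge\frac1{2\kappa},\qquad\frac1q\le1+36\sqrt{n/\kappa},\qquad x_0\ge\frac{1-q}{11},$$

*such that $w^*\approx x_0\sum_{j=0}^M(-q)^jv_j$ whenever $M<\Lambda$ and $q^M\le1/D$.*

Proof. See Section C.9.

### C.3 THEOREMS

**Theorem C.3.1.** *Let $N,\kappa,\varepsilon,D$ be as in Assumptions B.1 and B.2, and let $2\le n\le N$. Consider a randomized $n$-party protocol with $S\ge1$ cycles that is $\varepsilon$-accurate on the hard instances. Suppose each party sends at most $D^{1+3c_0}$ bits per cycle, and each compressed phase has load at most $\delta n$. Then*

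$$S\ge\frac{\ln(1/\varepsilon)}{864\,\ln\big(1+\sqrt{n/\kappa}\big)}.$$

Proof. See Section C.10.

**Theorem C.3.2.** *Under Assumptions B.1 and B.2, for every integer $1\le m\le N$,*

$$K^*(m)=\Theta\left(1+\frac{\ln(1/\varepsilon)}{\ln\big(1+\sqrt{m/\kappa}\big)}\right),$$

*with absolute constants. The lower bound holds for quadratic losses. The upper bound uses only $O(D\ln(\kappa/\varepsilon))$ bits per full-round message.*

Proof. See Sections C.11 and D.

### C.4 COROLLARIES

The first corollary lets an adaptively chosen cohort cooperate at length between full rounds.

**Corollary C.4.1.** *The lower bound of Theorem C.3.2 also holds if the budget $KmD$ is replaced by the following condition: in each compressed phase, the load is at most $\delta m$ and each client sends at most $D^{1+c_0}$ bits.*

The second covers averaging coordinates in a shared rank-$R$ subspace, however that subspace is learned.

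**Corollary C.4.2.** *Under Assumptions B.1 and B.2, consider an $\varepsilon$-accurate protocol with $K\ge1$ full rounds and $T$ compressed rounds. In each compressed round, every client sends $R$ integers of $u$ bits, and only the coordinatewise sum over clients enters the transcript. Then, for an absolute constant $c>0$,*

$$K+\frac{TR\,(u+\log_2N)}D\ge c\sqrt\kappa\,\ln(1/\varepsilon).$$

Proof of both corollaries. See Section C.11.

### C.5 DISCUSSION ON THE ASSUMPTIONS

Some limit on message length is necessary. A quadratic client can describe its loss to sufficient accuracy in $O(D^2\ln(D\kappa/\varepsilon))$ bits, and one such round solves the problem. We have not optimized $c_0$. The gradient normalization in Assumption B.1 is needed only to fix the numerical precision in Section D.

### C.6 PROOF OF LEMMA C.2.1

Each query $y_{k,i}$ is $\mathcal Z_i$-measurable, and its answer involves only $P_k$. Conditional independence follows by induction.

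The same induction and (H1) show that $h_{k,j+1}$ is almost surely well defined. It is conditionally uniform on a sphere in a subspace of dimension at least $D-2j-1\ge D/2$. This gives its mean and covariance.

Write $y=y_{k,j}$. For $j\ge1$, given $\mathcal Z_{j-1}$, the vector $y$ is independent of $V_{k,j}$, centered, and has covariance at most $2I/D$. Its projection onto $V_{k,j}$ therefore has mean square at most $4j/D$. Distinct shares have inner products of mean square at most $2/D$, so $|y|^2\approx1$. Hence $y\approx x$, where $x$ is the normalized component of $y$ orthogonal to $V_{k,j}$. For $j=0$, we have $y=x$.

Put $t=\langle x,P_kx\rangle$. By (H1) and (H2), $t\approx p$. Since $|P_kx-tx|^2=t(1-t)$,

$$X_kx=\frac{t-p}\chi\,x+\sqrt{\frac{t(1-t)}{p(1-p)}}\;h_{k,j+1}\approx h_{k,j+1}.\qquad\square$$

### C.7 PROOF OF LEMMA C.2.2

No probes are needed for $s=0$. After a later cycle, treat the parties in turn.

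Suppose party $l$ has sent $i$ new probes. Let $\lambda_i$ and $u$ be a top eigenvalue and unit eigenvector of the current conditional covariance of $h_{l,j}$. Let $\xi$ be $\langle u,h_{l,j}\rangle$ minus its current conditional mean. The next probe is the sign of $\xi$.

As $|\xi|\le2$, the conditional mean of $|\xi|$ is at least $\lambda_i/2$. Revealing the sign thus lowers the expected trace of the conditional covariance by at least $\mathbb E\lambda_i^2/4$. The initial trace is at most one, so some deterministic $i\le\sqrt D$ has $\mathbb E\lambda_i^2\le4/\sqrt D$. Stop there. By conditional independence, these probes do not change the other parties' conditional laws. $\square$

### C.8 PROOF OF LEMMA C.2.3

Fix $j$, $s$ and a party $k$. We argue conditionally on $\mathcal Z_{j-1}$ and average the bounds at the end. Abbreviate $P=P_k$, $X=X_k$, $y=y_{k,j}$, $h=h_{k,j+1}$ and $\mathcal F_s=\mathcal F^j_s$. Let $\omega$ denote the other parties' inputs, so that $y$ is a function of $\omega$.

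Transcripts include the level-$j$ probes and take at most $2^{2\Lambda D}$ values. Given a transcript $\pi$ and $P$, the law $Q_\pi$ of $\omega$ does not depend on $P$. Decompose

$$y=\bar y+\Delta+z,\qquad\bar y=\mathbb E[y\mid\mathcal F_s],\qquad\bar y+\Delta=\mathbb E[y\mid\mathcal F_{s+1}].$$

By Lemma C.2.2, $\sigma_s=\|\operatorname{Cov}(y\mid\mathcal F_s)\|_{\rm op}$ has negligible mean, and so does $\sigma_{s+1}$. Let $\mathcal A$ be generated by $\mathcal F_s$ and $P$. Since $\Delta=\mathbb E[y-\bar y\mid\mathcal F_{s+1},P]$,

$$\text{given }\mathcal A,\text{ both }y-\bar y\text{ and }\Delta\text{ are centered with covariance at most }\sigma_sI. \tag{4}$$

Let $V=V_{k,j}+\operatorname{span}\{\bar y,P\bar y\}$. By "$P|_V$" we mean the two further answers $Py_{k,j-1}$ and $P\bar y$. Let $\mathcal G$ be generated by $\omega$, $P|_V$, and the first $s+1$ cycles with their probes of levels $j$ and $j+1$.

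Then $\mathcal G$ contains $\mathcal F_{s+1}$ and $\mathcal F^{j+1}_{s+1}$. Every $\mathcal G$-measurable variable is a function of $\omega$, $P|_V$ and party $k$'s own bits, because these determine all other bits. We extend such functions arbitrarily to bit strings that do not occur.

By (4), $\mathbb E\langle X\bar y,X(y-\bar y)\rangle=0$. Since $X\bar y$ is $\mathcal G$-measurable, Lemma C.2.1 gives

$$\big\|\mathbb E[h\mid\mathcal F^{j+1}_{s+1}]\big\|^2\le\|X\bar y\|^2+\big\|\mathbb E[X\Delta\mid\mathcal G]+\mathbb E[Xz\mid\mathcal G]\big\|^2+\text{negligible}. \tag{5}$$

**Step 1: $X$ scales $\bar y$ and $\Delta$ by the typical factor.** We show that

$$\langle\Delta,X\Delta\rangle\approx0,\qquad|X\bar y|^2\approx\frac{|\bar y|^2}{n-1},\qquad|X\Delta|^2\approx\frac{|\Delta|^2}{n-1}. \tag{6}$$

We have $\langle y,Xy\rangle\approx\langle y,h\rangle=0$. Conditioning on $\mathcal A$ gives $\langle\bar y,X\bar y\rangle+\operatorname{tr}(X\Sigma)\approx0$, where $\Sigma=\operatorname{Cov}(y\mid\mathcal F_s)$.

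For each fixed transcript, $\Sigma$ is a fixed matrix with trace at most one and Frobenius norm at most $\sqrt{\sigma_s}$. Consider $P\mapsto\operatorname{tr}(X\Sigma)$ under the law of $P$ *without* conditioning on that transcript. This function is $3\sqrt{\sigma_s}$-Lipschitz, and its mean has size $O(\Lambda\sigma_s+\Lambda/D)$.

By (H2) and a union bound, with probability at least $1-2^{-D}$ its deviation from the mean is $O(\sqrt{\Lambda\sigma_s})$ for all transcripts simultaneously. Hence $\operatorname{tr}(X\Sigma)\approx0$, and so $\langle\bar y,X\bar y\rangle\approx0$.

The same argument at time $s+1$ gives $\langle\bar y+\Delta,X(\bar y+\Delta)\rangle\approx0$. By (4), $\langle X\bar y,\Delta\rangle\approx0$. Thus $\langle\Delta,X\Delta\rangle\approx0$, and (1) yields (6).

**Step 2: $Xz$ cannot be predicted.** We show that $\mathbb E[Xz\mid\mathcal G]\approx0$. Let $u$ be a $\mathcal G$-measurable unit vector in the direction of this conditional mean. It suffices to bound $\mathbb E\langle u,Xz\rangle$.

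Let $\pi$ be the transcript through cycle $s+1$. Then $u$ is one of at most $2^{S\sqrt D}$ candidates $u_i(\pi,\omega,P|_V)$, indexed by party $k$'s level-$(j+1)$ probes. Therefore

$$\mathbb E\langle u,Xz\rangle\le\mathbb E\,\phi_\pi(P),\qquad\phi_\pi(P)=\int\max_i\langle u_i,Xz(\pi,\omega)\rangle\,dQ_\pi(\omega).$$

Fix a value of $\pi$, again without conditioning on its occurrence, and condition on $P|_V$. By (H1), the rest of $P$ is Haar. As a function of this remaining part, $\phi_\pi$ is $3\sqrt{\sigma_{s+1}}$-Lipschitz.

The component of $z$ in $V$ contributes at most $3\sqrt{\sigma_{s+1}\dim V}$ to the mean of $\phi_\pi$. For the component in $V^\perp$, fix $\omega$ and apply (H2) to each candidate. The expected maximum is at most $C|z|(\Lambda/D+\sqrt S\,D^{-1/4})$, and $\int|z|\,dQ_\pi\le1$.

Now apply (H2) to $\phi_\pi$ and take a union bound over $\pi$. With probability at least $1-2^{-D}$, every $\pi$ satisfies

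$$\phi_\pi(P)\le C\sqrt{\Lambda\sigma_{s+1}(\pi)}+C\Lambda D^{-1/4}.$$

This proves the claim.

**Step 3: a party that says little reveals little of $X\Delta$.** Let $L_k\in\mathcal G$ be the event that party $k$ sends at most $10^{-4}D$ bits in compressed phase $s+1$. We show that

$$\big\|\mathbf 1_{L_k}\mathbb E[X\Delta\mid\mathcal G]\big\|^2\le\frac{\|\Delta\|^2}{16(n-1)}+\text{negligible}. \tag{7}$$

Now let $u$ be a $\mathcal G$-measurable unit vector in the direction of $\mathbb E[X\Delta\mid\mathcal G]$. Take $\vartheta=D^{-c_1}$, with an absolute $c_1>0$ so small that $\mathbb E\sigma_s/\vartheta^4$ and $\mathbb E|\langle\Delta,X\Delta\rangle|/\vartheta^3$ are negligible. We may assume $\vartheta\le1/(208n)$. Define

$$E=L_k\cap\Big\{|\Delta|\ge\vartheta,\ \ |\langle\Delta,X\Delta\rangle|\le\vartheta^3,\ \ \langle u,X\Delta\rangle\ge\frac{|\Delta|}{4\sqrt{n-1}}\Big\}.$$

It suffices to prove that $\Pr(E)$ is negligible. Indeed, on $L_k$ we then have $\langle u,X\Delta\rangle\le|\Delta|/(4\sqrt{n-1})+3\vartheta$ outside an event of negligible probability. Conditioning on $\mathcal G$ gives (7).

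A direct union bound fails because party $k$'s earlier messages are long. We therefore replay the cycle many times and pay for those messages only once.

Let $\pi_0$ be the transcript through cycle $s$. Given $(P,\pi_0)$, draw $\omega_1,\dots,\omega_\rho$ independently from $Q_{\pi_0}$, where $\rho=\lceil2\cdot10^4\Lambda\rceil$. Each pair $(P,\omega_i)$ has the law of $(P,\omega)$ and produces its own $\Delta_i$, $u_i$ and $E_i$. All replicas share $\pi_0$ and $\bar y$. Because the full round is simultaneous, they also share party $k$'s full-round message in cycle $s+1$.

Set $V^0=V$ and $V^i=V^{i-1}+\operatorname{span}\{\Delta_i,P\Delta_i\}$. Let $x_i$ be the normalized component of $\Delta_i$ orthogonal to $V^{i-1}$. Let $W_i$ be the event that this component is nonzero, that $L_k$ holds in replica $i$, and that

$$|\langle x_i,Xx_i\rangle|\le\frac1{16n},\qquad\langle u_i,Xx_i\rangle\ge\frac1{8\sqrt{n-1}}. \tag{8}$$

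*Lower bound on $\Pr(\bigcap_iW_i)$.* Suppose $E_i$ holds and the projection of $\Delta_i$ onto $V^{i-1}$ has length at most $\vartheta^2$. Then $x_i$ is within $2\vartheta$ of $\Delta_i/|\Delta_i|$. Consequently,

$$|\langle x_i,Xx_i\rangle|\le13\vartheta,\qquad\langle u_i,Xx_i\rangle\ge\frac1{4\sqrt{n-1}}-6\vartheta,$$

so $W_i$ holds. By (4) and Markov's inequality, the probability of $W_i$ given $\mathcal A$ and the earlier replicas is at least

$$Y=\max\big\{0,\ \Pr(E\mid\mathcal A)-2(j+1+\rho)\sigma_s/\vartheta^4\big\}.$$

Hence $\Pr(\bigcap_iW_i)\ge\mathbb E[Y^\rho]\ge(\mathbb EY)^\rho$.

*Upper bound on $\Pr(\bigcap_iW_i)$.* By the rectangle property, the joint law of $(P,\omega_1,\dots,\omega_\rho)$ restricted to a given value of $\pi_0$ is dominated by $\operatorname{Law}(P)\otimes Q_{\pi_0}^{\otimes\rho}$. We work under this product measure.

Fix $\pi_0$ and party $k$'s shared full-round message. There are at most $2^{2\Lambda D}$ choices. For each replica, also fix party $k$'s remaining bits, namely those of compressed phase $s+1$ and the probes not contained in $\pi_0$. On $L_k$ there are at most $2^{3\cdot10^{-4}D}$ choices per replica.

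With these strings and the $\omega_i$ fixed, every $\Delta_i$ is deterministic, and every $u_i$ depends only on $P|_V$. Reveal $P$ on $V^0,V^1,\dots$ in turn. By (H1),

$$Xx_i=\langle x_i,Xx_i\rangle x_i+\ell_i\xi_i,\qquad\ell_i\ge0,$$

where $\xi_i$ is conditionally uniform on the unit sphere of a subspace of dimension at least $D/2$.

The first inequality in (8), together with (1), gives $\ell_i^2\le2/(n-1)$. The second then forces $\langle u_i,\xi_i\rangle\ge1/24$. By (H2), this has conditional probability at most $e^{-D/2304}$. Summing over the fixed strings,

$$\Pr\Big(\bigcap_iW_i\Big)\le2^{2\Lambda D}\Big(2^{3\cdot10^{-4}D}e^{-D/2304}\Big)^\rho\le e^{-10^{-4}\rho D}.$$

The two bounds give $\mathbb EY\le e^{-10^{-4}D}$. Thus $\Pr(E)$ is negligible, and (7) follows.

**Step 4: summation over parties.** Restore the index $k$ on $\bar y$ and $\Delta$. Outside $L_k$, use Jensen's inequality and (6). Then (5) and Steps 1–3 give

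$$a_{j+1}(s+1)\le\frac1{n-1}\sum_k\Big(\|\bar y_k\|^2+\tfrac1{16}\|\Delta_k\|^2+\mathbb E\big[\mathbf 1_{L_k^c}|\Delta_k|^2\big]\Big)+\text{negligible}.$$

Put $\Gamma=a_j(s+1)-a_j(s)\ge0$. By (2) and the orthogonality of martingale increments, the first two terms total $a_j(s)+\Gamma/16$.

Let $d_l$ be the change in the conditional mean of $h_{l,j}$ between times $s$ and $s+1$. For every $k$,

$$|\Delta_k|^2\le2\Big|\sum_ld_l\Big|^2+2\sum_l|d_l|^2,$$

and the right side has mean $4\Gamma$. By the load bound, at most $n/100$ of the events $L_k$ fail in any execution. The third term is therefore at most $0.08\,\Gamma$. Since $1/16+0.08<1/4$, we obtain (3). $\square$

### C.9 PROOF OF LEMMA C.2.4

Let $\mathbf X=\sum_kX_k$ and $\alpha=n/(n-1)$. For $j\ge1$, Lemma C.2.1 and (1) give

$$X_kv_j=X_ky_{k,j}+X_kh_{k,j}\approx h_{k,j+1}+\beta h_{k,j}+\frac{y_{k,j-1}}{n-1}.$$

Summing over $k$,

$$\mathbf Xv_0\approx v_1,\qquad\mathbf Xv_1\approx v_2+\beta v_1+\alpha v_0,\qquad\mathbf Xv_j\approx v_{j+1}+\beta v_j+v_{j-1}\quad(j\ge2). \tag{9}$$

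We have $H=(1+\kappa'p)I+g\mathbf X$, where $g=\kappa'\chi/n$. Put $A=1+\kappa'p+g\beta$. The choice of $p$ gives $0\le\kappa(p-1/n)\le2$. Hence

$$A-2g=1+\frac{\kappa'}n\Big(\sqrt{(n-1)p}-\sqrt{1-p}\Big)^2\in[1,3],\qquad\frac{\kappa}{10\sqrt{n\min\{n,\kappa\}}}\le g\le\kappa .$$

Define $q\in(0,1)$ by $q+1/q=A/g$. Then $a=(1-q)^2/q$ lies in $[1/g,3/g]$. The bound $a\ge1/\kappa$ gives $1-q\ge1/(2\kappa)$. The bound $a\le30\min\{n/\kappa,\sqrt{n/\kappa}\}$ gives

$$1/q-1\le a+\sqrt a\le36\sqrt{n/\kappa}.$$

Define $x_0$ by

$$\frac1{x_0}=1+\kappa'p-g\alpha q=1+\kappa'\Big(p-\frac\chi{n-1}\Big)+g\alpha(1-q).$$

Since $1-p\le\chi\le(n-1)p$, the middle term on the right lies in $[0,4]$. The last term lies in $[0,6/(1-q)]$. Thus $(1-q)/11\le x_0\le1$.

Let $\tilde w=x_0\sum_{j\le M}(-q)^jv_j$ and expand $H\tilde w$ using (9). The coefficient of $v_0$ is one, and those of $v_1,\dots,v_{M-1}$ vanish. Those of $v_M$ and $v_{M+1}$ have size at most $gq^M\le\kappa/D$. So $H\tilde w\approx e$, and $H\succeq I$ gives $\tilde w\approx w^*$. $\square$

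### C.10 PROOF OF THEOREM C.3.1

We may assume $S\le\sqrt\kappa\ln(1/\varepsilon)$, since otherwise the conclusion holds. Set

$$J=2S+4,\qquad M=J+\lceil2\kappa\ln D\rceil,\qquad\Lambda=D^{6c_0}.$$

The protocol has at most $\Lambda D$ bits, $M<\Lambda$, and $q^{M-J}\le1/D$. For small $c_0$ and large $D_0$, every negligible quantity below is less than $\Lambda^{-3}$.

Average the accuracy guarantee over the hard instance. Then fix the random seeds so that the averaged guarantee still holds. The resulting protocol is deterministic, so the lemmas apply.

Induction on $j$ in (3), using $a_j(0)=0$ and $a_1(s)\le2$, gives

$$a_j(s)\le2\cdot3^s2^{-j}+j\zeta,\qquad\text{hence}\qquad\sum_{j=J}^Ma_j(S)\le\frac12. \tag{10}$$

Put $x_j=x_0(-q)^j$ and

$$U=\hat w-\sum_{j<J}x_jv_j,\qquad W=\sum_{j=J}^Mx_jv_j .$$

Then $U-W=\hat w-\tilde w$. The $v_j$ are martingale differences with $\|v_j\|\ge1$, so

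$$\|W\|^2\ge\sum_{j=J}^Mx_j^2\ge\frac{x_0^2q^{2J}}{4(1-q)}\ge\frac{x_0q^{2J}}{44}.$$

For every $j\ge J$, the vector $U$ is $\mathcal F^j_S$-measurable. By (2), (10) and the Cauchy–Schwarz inequality,

$$\mathbb E\langle U,W\rangle\le\|U\|\sum_{j=J}^M|x_j|\sqrt{a_j(S)}\le\frac{\|U\|\,\|W\|}{\sqrt2}.$$

Consequently, $\|\hat w-\tilde w\|^2\ge\|W\|^2/2\ge x_0q^{2J}/88$.

On the other hand, $F(0)-F^*=\langle e,w^*\rangle/2$ and $\mathbb E\langle e,\tilde w\rangle=x_0\ge1/(22\kappa)$. Accuracy, strong convexity and Lemma C.2.4 give

$$\|\hat w-w^*\|^2\le2\varepsilon x_0,\qquad\|w^*-\tilde w\|^2\le\varepsilon x_0 .$$

Thus $\|\hat w-\tilde w\|^2\le6\varepsilon x_0$, and so $q^{2J}\le528\,\varepsilon\le\sqrt\varepsilon$. The theorem follows from $J\le6S$ and $\ln(1/q)\le36\ln(1+\sqrt{n/\kappa})$. $\square$

### C.11 PROOFS OF THE LOWER BOUND IN THEOREM C.3.2 AND OF THE COROLLARIES

Each party simulates its member clients. Messages of clients with publicly known losses need not be sent once their seeds are made public.

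**Theorem C.3.2.** Take $n=\max\{2,m\}$. Insert an empty full round whenever the current compressed phase reaches $\lfloor\delta nD\rfloor$ bits. After padding, this gives $S=O(K)$ cycles, each of load at most $\delta n$. Each party sends at most $ND^{1+c_0}+\delta nD\le D^{1+3c_0}$ bits per cycle. Theorem C.3.1 and $K\ge1$ give the lower bound.

**Corollary C.4.1.** Take the same $n$ and insert no rounds. Merging clients into parties cannot increase the load, so Theorem C.3.1 applies with $S=K$.

**Corollary C.4.2.** Take $n=2$. To simulate a compressed round, each party writes the sum of its members' messages. This costs $O(R(u+\log_2N))$ bits. Cutting the phases as above gives $S=O(K+TR(u+\log_2N)/D)$ cycles. Apply Theorem C.3.1. $\square$

## D A MATCHING PROTOCOL AND ITS HYPERPARAMETERS

This section proves the upper bound in Theorem C.3.2. Let $f_k=F_k-\frac12|\cdot|^2$, and let $f$ be their average. These functions are convex and $\kappa$-smooth, and $|w^*|\le1$. Set

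$$\tau=\max\{1,\lfloor m/5\rfloor\},\qquad r=\tfrac12\sqrt{\tau/\kappa},\qquad\theta=\frac r{1+r},\qquad\eta=\frac r\tau,\qquad\varsigma=\frac\varepsilon{16\kappa}.$$

Then $4\kappa\theta\eta=1-\theta$ and $\eta\le1$. Also $\lambda=(1+r)^{1/\tau}$ satisfies $\lambda\le1+\eta$.

**Quantizer.** Given $x$, let $b$ be the least power of two with $b\ge\max\{|x|,\varsigma\}$. Round each coordinate randomly and without bias to an adjacent multiple of $b/\sqrt D$. The result $Q(x)$ has mean $x$ and satisfies $\mathbb E|Q(x)|^2\le2|x|^2+\varsigma^2$.

Its integer coordinates have $\ell_1$-norm at most $2D$, so unary coding with signs takes at most $4D$ bits. For the vectors below, $D$ further bits suffice to encode $b$.

**One cycle.** The state $(w,z_0)$ is initially $(0,0)$.

1. In the full round, each client sends $\nabla f_k(w)$ within distance $\varsigma$. This takes $O(D\ln(\kappa/\varepsilon))$ bits. Let $\hat g$ be the average.
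2. For $t=0,\dots,\tau-1$, put $y_t=\theta z_t+(1-\theta)w$. A uniformly random client $k$ sends $Q(\nabla f_k(y_t)-\nabla f_k(w))$. Let $g_t$ be $\hat g$ plus this message, and set
$$z_{t+1}=\arg\min_{|z|\le1}\Big\{\langle g_t,z\rangle+\tfrac12|z|^2+\tfrac1{2\eta}|z-z_t|^2\Big\}.$$
3. Replace $w$ by the average of the points $x_{t+1}=\theta z_{t+1}+(1-\theta)w$ with weights $\lambda^t$. Replace $z_0$ by $z_\tau$.

For $m\ge5$, step 2 uses at most $mD$ bits. For $m<5$, send its single message in an extra full round.

**Analysis.** Let $\xi=g_t-\nabla f(y_t)$ and $B=f(w)-f(y_t)-\langle\nabla f(y_t),w-y_t\rangle$. Smoothness and convexity give

$$\frac1N\sum_k|\nabla f_k(y_t)-\nabla f_k(w)|^2\le2\kappa B.$$

Conditionally on the past, therefore, $|\mathbb E\xi|\le\varsigma$ and $\mathbb E|\xi|^2\le4\kappa B+2\varsigma^2$.

Write $d=z_{t+1}-z_t$. Smoothness, convexity and the optimality of $z_{t+1}$ give, respectively,

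$$f(x_{t+1})\le f(y_t)+\theta\langle\nabla f(y_t),d\rangle+\tfrac{\kappa\theta^2}2|d|^2,$$

$$f(y_t)+\theta\langle\nabla f(y_t),w^*-z_t\rangle\le\theta f(w^*)+(1-\theta)(f(w)-B),$$

$$\langle g_t,z_{t+1}-w^*\rangle+\frac{|z_{t+1}|^2-|w^*|^2}2\le\frac{|z_t-w^*|^2-\lambda|z_{t+1}-w^*|^2-|d|^2}{2\eta}.$$

Add the first two inequalities and $\theta$ times the third. Use the convexity of $|\cdot|^2$ and the bound $-\langle\xi,d\rangle\le\eta|\xi|^2+|d|^2/(4\eta)$. The $|d|^2$ terms have a nonpositive sum, and the $B$ terms cancel in expectation. What remains is

$$\mathbb E F(x_{t+1})-F^*\le(1-\theta)(F(w)-F^*)+\frac\theta{2\eta}\Big(|z_t-w^*|^2-\lambda\,\mathbb E|z_{t+1}-w^*|^2\Big)+4\theta\varsigma .$$

Average over $t$ with weights $\lambda^t$, and use $\lambda^\tau=1/(1-\theta)$. The potential

$$\Psi=F(w)-F^*+\frac{\tau}{2\sum_{t<\tau}\lambda^t}\,|z_0-w^*|^2$$

then satisfies $\mathbb E\Psi_{\rm new}\le(1-\theta)\Psi+4\theta\varsigma$. Initially $\Psi\le2(F(0)-F^*)$, and $F(0)-F^*\ge1/(2\kappa)$.

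Hence $\lceil\ln(4/\varepsilon)/\ln(1+r)\rceil$ cycles give an $\varepsilon$-accurate output. Since $r\ge\frac17\sqrt{m/\kappa}$, this is the claimed bound. $\square$

## E FURTHER DISCUSSION

**Low rank does not guarantee savings.** On our hard instances, FedAvg with exact local gradient steps of constant size is an affine iteration with a symmetric matrix. Its first $T\ge2$ global updates therefore form a Krylov matrix. The singular values of such a matrix satisfy $\sigma_{R+1}\le Ce^{-cR/\ln T}\sigma_1$ (Beckermann & Townsend, 2017). So the low-rank behavior that motivates FLSS is present on the instances where the lower bound applies.

**Aggregating compressed messages has a price.** In Corollary C.4.2, suppose full-round messages have at least $D$ bits and $u\ge\log_2N$. Then each client uploads $\Omega(D\sqrt\kappa\ln(1/\varepsilon))$ bits in the worst case. With $m=N\le\kappa$, the protocol of Section D uploads on average $O(D\sqrt{\kappa/N}\ln(1/\varepsilon)\ln(\kappa/\varepsilon))$ bits per client. Averaging every client's coordinates in one shared subspace thus loses a factor of at least $\sqrt N$, up to a logarithm.

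**Scope.** These are worst-case results for strongly convex losses in polynomially large dimension. They do not rule out savings on particular datasets. We do not determine the trade-off in low dimension or for non-convex losses.
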